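# A Polynomial-Time Approximation Scheme for One-Sink FLaMECaST with a Fixed Number of Layers and α > 0

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the FLaMECaST problem, $n$ sources are connected to sinks through at most $\lambda$ layers of freely placed Steiner vertices. Every layer has a capacity, and an edge that carries $\ell$ sources costs $\ell^\alpha$ times its length. We give a randomized polynomial-time approximation scheme for every fixed $\lambda$ and $\alpha\in(0,1]$, provided that there is one sink or that the sinks are uncapacitated. The positions of the sources and the capacities of the Steiner layers are arbitrary, and no capacity is violated. For any number of capacitated sinks, fixed $\lambda$ and $\alpha\in[0,1]$, we connect all but $\varepsilon n$ sources at $1+\varepsilon$ times the optimal cost. Both results hold in every fixed dimension. They rest on a rounding procedure that controls logarithmically many sums along every path of a binary tree in polynomial time. Finally, for $\lambda\ge1$ and $\alpha<1$, instances with one sink have no fully polynomial approximation scheme unless P = NP.

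## 1 Introduction

Networks that collect electricity, water or goods are usually built in stages. In a solar farm, for example, cables from the panels meet in combiner boxes, whose outputs are bundled a few more times before they reach a transformer. The equipment limits the number of stages, and each device can handle only a certain number of panels. Moreover, one thick cable is cheaper than the thin cables it replaces.

Bläsius, Csöre, Göttlicher, Schmidt and Yi [6] combined these three aspects in the *Flow-weighted Layered Metric Euclidean Capacitated Steiner Tree* problem (FLaMECaST). Sources are joined to sinks by a forest with at most $\lambda$ intermediate layers. A vertex in layer $i$ serves at most $c_i$ sources, and an edge with load $\ell$ costs $\ell^\alpha$ per unit of length.

They solve the cases $\lambda=0$ and $\alpha=1$ exactly. For the other cases, they prove that a factor of $1+\Theta(1/n)$ is NP-hard to achieve, using many capacitated sinks. Their approximation algorithms need one sink and one intermediate layer. In addition, the sources must be evenly spaced on a circle, or be in convex position with $\alpha=0$ and no capacities. They leave more layers open even for convex instances. The basic question is thus whether near-optimal layouts can be found efficiently for arbitrary positions and several layers.

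Each of the three aspects has been studied before, mostly with the shifted quadtrees of Arora [2] and of Arora, Raghavan and Rao [3]. Table 1 lists the closest results. Here, PTAS and QPTAS stand for a polynomial and a quasi-polynomial time approximation scheme. Load-dependent edge costs go back to Gilbert [12]. The listed schemes for such costs do not restrict the depth of the network, while the schemes for bounded depth either ignore loads or have a single level of facilities.

*Table 1: Approximation schemes for related problems in the plane.*

| Problem | Depth | Capacities | Edge cost | Scheme |
|---|---|---|---|---|
| $k$-hop spanning tree [14, 11] | fixed | none | length | PTAS |
| Capacitated $k$-median [7] | one level | uniform | length | PTAS |
| Geometric buy-at-bulk, polynomial demand [9] | unlimited | per cable | load-dependent | QPTAS |
| Capacitated network design, polynomial demand [1] | unlimited | per link | length of each link | QPTAS; PTAS for one sink and restricted capacity |
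| FLaMECaST, one sink, $\alpha>0$ (this paper) | fixed | per layer | length $\cdot$ load$^\alpha$ | PTAS |

**Results.** Our main result is a randomized PTAS for instances with one sink, for every fixed $\lambda$ and $\alpha>0$. It also covers any number of sinks if the sinks are uncapacitated. Nothing is assumed about the positions or about $c_1,\dots,c_\lambda$. For capacitated sinks, and also for $\alpha=0$, we get the same bound on the cost but may leave $\varepsilon n$ sources unconnected. The degrees of the running times depend on $\varepsilon$ and are very large. We also show that one sink already rules out a running time that is polynomial in $n$ and $1/\varepsilon$. Table 2 gives an overview.

*Table 2: Our results. The values $\lambda$, $\alpha$, $\varepsilon$ and the dimension are fixed. Both algorithms are randomized, take polynomial time and respect all capacities.*

| Setting | Result |
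|---|---|
| One sink or uncapacitated sinks, $\alpha\in(0,1]$ | $(1+\varepsilon)$-approximation (Theorem 13) |
| Capacitated sinks, $\alpha\in[0,1]$ | cost at most $(1+\varepsilon)\operatorname{opt}$, at most $\varepsilon n$ sources unconnected (Theorem 14) |
| One sink in the plane, $\lambda\ge1$, $\alpha\in[0,1)$ | NP-hard to $(1+\frac1{6n^3})$-approximate (Theorem 4) |

**Techniques.** We reduce the problem to a version in which sources may stay unconnected for a penalty, and which only has to be solved up to a small additive error per source. The reduction improves a given solution. This idea is also used for clustering by Cohen-Addad, Feldmann and Saulpic [8]. Dropping a few points and serving them separately appears in the vehicle routing scheme of Das and Mathieu [10].

The main difficulty is that edges with $\Theta(\log n)$ different magnitudes of load may leave a quadtree cell. A direct dynamic program would store one amount per magnitude. Since rounding errors add up over the levels, each amount would need about $\log\log n$ bits, which makes the table superpolynomial.

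We instead sample from a linear program whose variables are paths in a binary tree. Programs of this kind go back to Bateni, Charikar and Guruswami [5]. Bamas, Li and Rohwedder [4] use them to add general packing constraints to dynamic programs, with violations that grow with the input size. Our new ingredient is the precision with which partial sums are recorded. The unit of a sum shrinks by a factor of $2/3$ per level. As $2\cdot(2/3)^2<1$, the variances of the sampling errors form a convergent series. As $2/3>1/2$, each sum needs only a constant number of bits on an entire path, on average.

## 2 Preliminaries

All points lie in $\mathbb R^d$ for a fixed $d$; the original problem has $d=2$. Logarithms have base 2. We write $x^+=\max(x,0)$, and $f(A)=\sum_{a\in A}f(a)$ for a function $f$ and a set or multiset $A$.

**Problem Definition.** An instance consists of a set $S$ of $n$ sources, a set $T$ of sinks, integer capacities $c_0\ge\dots\ge c_{\lambda+1}\ge1$, and an exponent $\alpha\in[0,1]$. Sources and sinks have given positions, which may coincide.

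A *layout* is a rooted forest of height at most $\lambda+1$ whose leaves are the sources and whose roots are sinks, together with positions for the remaining *Steiner vertices*. The *layer* of a vertex is its depth. Its *load* $\ell(v)$ is the number of sources in its subtree, and the edge to its parent has the same load. An edge $e$ costs $\operatorname{cost}(e)=\operatorname{len}(e)\,\ell(e)^\alpha$.

A layout is *valid* if all loads in layer $i$ are at most $c_i$, for every $i$. An instance is *feasible* if it has a valid layout, and $\operatorname{opt}$ denotes the minimum total cost of such a layout. We can always put all sources in layer $\lambda+1$ by inserting Steiner vertices of load 1 at their positions.

The sinks are *uncapacitated* if $c_0\ge n$. This holds in every feasible instance with one sink. In this case, the union of valid layouts for disjoint sets of sources is valid.

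**Partial Layouts and Penalties.** A *partial layout* is a valid layout for a subset of $S$. For a valid layout $L$ and $A\subseteq S$, we obtain the partial layout $L[A]$ by deleting all sources outside $A$ and all vertices of load 0.

Given *penalties* $p\colon S\to\mathbb R_{\ge0}$, the *value* of a partial layout is its cost plus the penalties of the unconnected sources. The minimum value for the source set $A$ is denoted by $\operatorname{opt}_p(A)$.

As usual, we treat distances and their powers as exact numbers. The algorithms only need them to polynomially many bits.

## 3 Structural Properties of Layouts

We divide the cost of every edge equally among the sources that use it. The *price* of a source $s$ in a layout $L$ is then
$$\pi_L(s)=\sum_{e}\operatorname{len}(e)\,\ell(e)^{\alpha-1},$$
where $e$ ranges over the path from $s$ to its sink. Thus, $\pi_L(S)=\operatorname{cost}(L)$. In branched transport, this is known as the landscape function [16]. For $\alpha>0$, a set of small total price can be served cheaply on its own.

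**Lemma 1.** *Let $\alpha>0$. If $\pi_L(A)\le\rho\operatorname{cost}(L)$, then $\operatorname{cost}(L[A])\le\rho^\alpha\operatorname{cost}(L)$.*

*Proof.* Let $x_e$ be the fraction of the sources using $e$ that belong to $A$. Then $\pi_L(A)=\sum_e x_e\operatorname{cost}(e)$ and $\operatorname{cost}(L[A])=\sum_e x_e^\alpha\operatorname{cost}(e)$. The claim follows from Jensen's inequality. ∎

Next, we show that sources with very different penalties need not share edges. We use the shifting technique of Hochbaum and Maass [13]. Let all penalties be positive, let $q\ge1$ be an integer, and choose $\xi\in\{0,\dots,q-1\}$ uniformly at random. The *bands* are the sets
$$S_j=\{s\in S: 2^{\xi+jq}\le p(s)<2^{\xi+(j+1)q}\},\qquad j\in\mathbb Z .$$

**Lemma 2.** *Let $\alpha>0$, $\delta\in(0,1)$ and $\kappa=\log(1/\delta)+1+1/(1-2^{-\alpha})$. In a feasible instance,*
$$\mathbb E\sum_j\operatorname{opt}_p(S_j)\le(1+\delta)\operatorname{opt}+\frac{\kappa}{q}\bigl(\operatorname{opt}+(\lambda+1)p(S)\bigr).$$

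*Proof.* Let $L$ be an optimal valid layout, and let $U=\{s:p(s)<\delta\pi_L(s)\}$. For band $j$, we use the partial layout $L[S_j\setminus U]$. The penalties add up to $p(U)\le\delta\operatorname{opt}$.

Consider an edge $e$ of $L$ with positive length. Let $S_e$ be the set of sources using it, $f=|S_e|$, and $z=\operatorname{cost}(e)/f$. If $m_j$ sources of $S_e\setminus U$ lie in band $j$, then the copy of $e$ for this band costs $zf^{1-\alpha}m_j^\alpha\le\operatorname{cost}(e)$.

All sources in $S_e\setminus U$ have penalty at least $\delta z$. We pay $\operatorname{cost}(e)$ for the band whose range contains $\delta z$. Every other band with $m_j>0$ has a lower end $\rho_jz$ with $\rho_j>\delta$. A weighted geometric mean of two numbers is at most their sum, so
$$zf^{1-\alpha}m_j^\alpha=\rho_j^{-\alpha}(zf)^{1-\alpha}(\rho_jzm_j)^\alpha\le\rho_j^{-\alpha}\bigl(\operatorname{cost}(e)+p(S_e)\bigr).$$
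Each power of two is the lower end of a band with probability $1/q$. The expected total cost of these other copies is therefore at most
$$\frac{\operatorname{cost}(e)+p(S_e)}{q}\sum_{i\in\mathbb Z:\,2^i>\delta z}\min\bigl(1,(2^i/z)^{-\alpha}\bigr)\le\frac\kappa q\bigl(\operatorname{cost}(e)+p(S_e)\bigr).$$
Summing over all edges proves the lemma, because each source uses at most $\lambda+1$ edges. ∎

Within a band, all penalties agree up to a factor of $2^q$. Bounded penalties are useful because they tie the length of an edge to its load.

**Observation 3.** *If all penalties are at most 1, then a partial layout of minimum value costs at most $n$, and each of its edges satisfies $\operatorname{len}(e)\le\ell(e)^{1-\alpha}$.*

*Proof.* The empty layout has value at most $n$. Deleting $e$ and the subtree below it saves at least $\operatorname{len}(e)\ell(e)^\alpha$ and adds penalties of at most $\ell(e)$. ∎

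## 4 Complexity of Instances with One Sink

The reductions in [6] encode their decisions in the choice of sinks. Before we design a scheme for one sink, we show that this case is hard as well.

**Tromino Tiling.** A *tromino* is a set of three corners of a unit square of $\mathbb Z^2$. Moore and Robson [15] proved that it is NP-complete to decide whether a finite set $R\subset\mathbb Z^2$ can be partitioned into trominoes. We may assume that $|R|=3k$. By placing the connected components of $R$ side by side, separated by empty columns, we may also assume that $R\subseteq[0,6k]^2$.

For a set $M$ of three lattice points, let $f_M(y)$ be the sum of their distances to $y$. If $M$ is not a tromino, then two of its points have distance at least 2, and so $f_M\ge2$. For the tromino $\{(0,0),(1,0),(0,1)\}$, the minimum of $f_M$ is $\mu=\sqrt{2+\sqrt3}<2$. It is attained only at the Fermat point, whose coordinates are both $(3-\sqrt3)/6$.

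Different trominoes thus have different minimizers. By periodicity and compactness, there is a constant $\gamma\in(0,2-\mu)$ such that for every point $y$, at most one triple $M$ has $f_M(y)<\mu+\gamma$. This triple is a tromino.

**Theorem 4.** *For all fixed $\lambda\ge1$ and $\alpha\in[0,1)$, it is NP-hard to approximate FLaMECaST with one sink in the plane within a factor of $1+1/(6n^3)$.*

*Proof.* Choose an integer $g\ge4/\gamma$, polynomial in $k$, such that $c=3g$ satisfies $\rho:=c^{\alpha-1}\le\gamma/(120k^2)$. Place $g$ sources on each point of $R$, so that $n=kc$. Let $c_0=n$ and $c_1=c$, and let all other capacities be 1. The sink lies at $(-D,0)$, where $D=2c(n+1)$. Steiner vertices below layer 1 can be bypassed, so we may assume that every source has its parent in layer 1.

If $R$ has a tiling, we put a Steiner vertex at the Fermat point of each tromino. Its distance to the sink is at most $D+9k$. The layout costs at most
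$$\theta:=kc^\alpha D+g(k\mu+27k^2\rho)\le kc^\alpha D+n\le5n^3 .$$
We show that every valid layout costs at least $\theta+1$ if there is no tiling.

Let $v$ be a vertex in layer 1 with load $\ell$, and let $F_v$ be the total length of the edges to its children. Its distance to the sink is at least $D-F_v/\ell$. Hence, its incident edges cost at least
$$\ell^\alpha D+(1-\ell^{\alpha-1})F_v .$$
The function $\ell^\alpha-\rho\ell$ is concave, at least $1/2$ at $\ell=1$, and 0 at $\ell=c$. So it is at least $1/(2c)$ for $1\le\ell\le c-1$. If some load is less than $c$, the layout therefore costs at least $\rho nD+D/(2c)=kc^\alpha D+n+1\ge\theta+1$.

Otherwise, layer 1 has $k$ vertices of load $3g$. Sort the children of such a vertex $v$ by position, and form $g$ triples from the children with indices $i$, $i+g$ and $i+2g$. Each triple has three different positions, so $F_v\ge g\mu$.

If $F_v<g(\mu+\gamma/2)$, then more than half of the triples lie on the same tromino. In this case, $v$ serves more than half of the sources at each point of that tromino. If this held for all $k$ vertices, their trominoes would be disjoint and would tile $R$. Thus, the cost is at least
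$$kc^\alpha D+(1-\rho)g(k\mu+\gamma/2)\ge\theta+g(\gamma/2-30k^2\rho)\ge\theta+1 .$$
Since $\theta\le5n^3$, the theorem follows. ∎

## 5 Tree Programs

This section contains the rounding procedure and uses no geometry. We consider a complete binary tree and identify each *node* with the set of leaves below it. Thus, $b\subseteq b'$ means that $b$ lies in the subtree of $b'$.

A *tree program* consists of such a tree, a set $\Omega$ of *items*, and a set of *constraints*. All numbers are rational.

- An item $\omega$ has a node $h(\omega)$, its *host*, and a possibly negative cost. Some items are marked as *exclusive*.
- A constraint $k$ has a node $o_k$, its *owner*, as well as a *bound* $\beta_k\ge0$ and a *tolerance* $\tau_k>0$. Its coefficients $a_k(\omega)$ may have either sign, but $a_k(\omega)=0$ unless $h(\omega)\subseteq o_k$.

A *selection* $\sigma$ is a finite multiset of items in which each node hosts at most one exclusive item. It is *feasible* if $a_k(\sigma)\le\beta_k$ for all $k$. We write $\sigma_b$ for the multiset of its items with host $b$.

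### 5.1 Light Selections

Let a node $b$ lie $j\ge0$ levels below $o_k$. We write $j_k(b)=j$ and define the *unit* $\tau_k(b)=(2/3)^j\tau_k$. Let $\Lambda=\lceil\log|\Omega|\rceil+1$. The *weight* of an item $\omega$ at a leaf $x$ is
$$w_\omega(x)=\Lambda\cdot\mathbf 1[x\in h(\omega)]+\sum_k\ \sum_{b:\ \{x\}\cup h(\omega)\subseteq b\subseteq o_k}\bigl(j_k(b)+1\bigr)\frac{|a_k(\omega)|}{\tau_k(b)} .$$
For a selection $\sigma$, let
$$W_\sigma(x)=|\{k:x\in o_k\}|+\sum_{\omega\in\sigma}w_\omega(x).$$
Up to a constant factor, this will bound the number of bits that describe $\sigma$ along the path to $x$. We call $\sigma$ *$B$-light* if the host of each of its items contains a leaf $x$ with $W_\sigma(x)\le B$. The empty selection is always feasible and $B$-light.

**Observation 5.** *The function $w_\omega$ is constant on $h(\omega)$, and*
$$\sum_xw_\omega(x)\le\Lambda|h(\omega)|+16\sum_k\frac{|o_k|}{\tau_k}|a_k(\omega)| .$$

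*Proof.* The first claim is immediate. For given $k$ and $j$, at most one node $j$ levels below $o_k$ contains $h(\omega)$, and it has $2^{-j}|o_k|$ leaves. The bound follows from $\sum_{j\ge0}(j+1)(3/4)^j=16$. ∎

A *record* for a node $b$ has two parts. The first is a multiset of items with host $b$, at most one of which is exclusive. The second is an integer $z_k(b)$ for each constraint $k$ with $b\subseteq o_k$. A record is *blank* if the multiset is empty and all integers are 0.

A *history* for $b$ assigns a record to each node on the path from the root to $b$. Its *length* is $\Lambda$ times its number of items, plus the sum of $(j_k(b')+1)|z_k(b')|$ over all its integers. A history is *admissible* if

1. its length is at most $B$, and
2. every node on the path that is contained in the owners of more than $B$ constraints has a blank record.

A selection $\sigma$ induces a record for every node $b$, and hence a history. The multiset is $\sigma_b$. To get $z_k(b)$, we sum $a_k$ over the items of $\sigma$ hosted in the subtree of $b$, divide by $\tau_k(b)$, and round towards zero.

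**Lemma 6.** *All histories induced by a $B$-light selection $\sigma$ are admissible.*

*Proof.* This is clear for a history whose records are all blank. Otherwise, let $b$ be the lowest node of the path with a non-blank record. Its subtree hosts an item of $\sigma$, so it contains a leaf $x$ with $W_\sigma(x)\le B$. Every node of the path with a non-blank record contains $x$, which gives Condition 2. Moreover,
$$|z_k(b')|\le\sum_{\omega\in\sigma:\,h(\omega)\subseteq b'}\frac{|a_k(\omega)|}{\tau_k(b')}.$$
The length is thus at most $\sum_{\omega\in\sigma}w_\omega(x)\le B$. ∎

**Lemma 7.** *For $B\ge1$, each node has $2^{O(B)}$ admissible histories.*

*Proof.* Fix a node. By Condition 2, there is a set of at most $B$ constraints outside of which all integers vanish. The sum of $2^{-\text{length}}$ over the admissible histories is therefore at most
$$\bigl(1-2^{-\Lambda}\bigr)^{-|\Omega|}\cdot C^B,\qquad\text{where }C=\prod_{j\ge0}\sum_{z\in\mathbb Z}2^{-(j+1)|z|}=\prod_{j\ge1}\frac{1+2^{-j}}{1-2^{-j}}<\infty .$$
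The first factor is at most 2. Each admissible history contributes at least $2^{-B}$, so there are at most $2(2C)^B$ of them. ∎

### 5.2 Rounding

**Theorem 8.** *Given a tree program and $B\ge1$, we can sample a selection $\sigma$ with the following properties, in time $2^{O(B)}$ times a polynomial in the size of the program.*

1. *$\mathbb E\operatorname{cost}(\sigma)\le\operatorname{cost}(\sigma^*)$ for every feasible $B$-light selection $\sigma^*$.*
2. *Every constraint $k$ satisfies $\mathbb E\bigl[((a_k(\sigma)-\beta_k)^+)^2\bigr]\le648\,\tau_k^2$. This remains true if we condition on $\sigma_b$ for any one node $b\subseteq o_k$.*

*Proof.* We list the admissible histories by backtracking.

*The linear program.* Let $\eta$ be an admissible history for a node $b$ with children $b_1$ and $b_2$. Let $\sigma(\eta)$ be the multiset in its last record. A *split* of $\eta$ is a pair $(\eta_1,\eta_2)$ of admissible histories for $b_1$ and $b_2$ that extend $\eta$ and satisfy
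$$\bigl|a_k(\sigma(\eta))+z_k(b_1)\tau_k(b_1)+z_k(b_2)\tau_k(b_2)-z_k(b)\tau_k(b)\bigr|\le3\tau_k(b)\tag{1}$$
for all $k$ with $b\subseteq o_k$.

There is a nonnegative variable $y$ for each admissible history and for each split. The variables of the histories for the root sum to 1. For a history $\eta$ of an inner node, $y(\eta)$ equals the sum over the splits of $\eta$. For a history $\eta$ of a node other than the root, $y(\eta)$ equals the sum over the splits that have $\eta$ as a component.

Define the linear expression
$$A_k(\eta)=\sum_{\eta'}y(\eta')\,a_k(\sigma(\eta')),$$
where $\eta'$ ranges over $\eta$ and all its admissible extensions. For every admissible history $\eta$ of a node $b\subseteq o_k$, we require
$$|A_k(\eta)-y(\eta)z_k(b)\tau_k(b)|\le y(\eta)\tau_k(b).\tag{2}$$
If $b=o_k$, we also require
$$A_k(\eta)\le y(\eta)\beta_k.\tag{3}$$
The objective is to minimize $\sum_\eta y(\eta)\operatorname{cost}(\sigma(\eta))$.

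By Lemma 7, the program can be solved within the claimed time. By Lemma 6, every feasible $B$-light selection yields a 0/1-solution of the same cost. Here, (1) holds because the three rounding errors sum to at most $(1+\frac23+\frac23)\tau_k(b)$.

*Sampling.* We take an optimal solution and draw a history for the root according to $y$. Whenever an inner node $b$ has received a history $\eta_b$, we draw a split of $\eta_b$ with probability proportional to $y$, using fresh randomness. By induction, each history $\eta$ is drawn with probability $y(\eta)$. We return the selection with $\sigma_b=\sigma(\eta_b)$. This proves Property 1.

*The error.* Fix a constraint $k$. For $b\subseteq o_k$, let $\mu(b)=A_k(\eta_b)/y(\eta_b)$. This is the conditional expectation, given $\eta_b$, of the sum of $a_k$ over the selected items in the subtree of $b$. For an inner node $b\subseteq o_k$, define
$$\Delta_b=a_k(\sigma_b)+\mu(b_1)+\mu(b_2)-\mu(b).$$
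At a leaf, we have $\mu(b)=a_k(\sigma_b)$. Hence, the sum of the $\Delta_b$ telescopes, and (3) gives
$$a_k(\sigma)-\beta_k\le a_k(\sigma)-\mu(o_k)=\sum_b\Delta_b .$$

By (1) and (2), we have $|\Delta_b|\le6\tau_k(b)$. The value $\Delta_b$ is determined by the split drawn at $b$. In any order of the draws that treats parents before children, it has mean 0 given all earlier draws. So the $\Delta_b$ are uncorrelated, and
$$\mathbb E\Bigl(\sum_b\Delta_b\Bigr)^2\le\sum_{j\ge0}2^j\cdot36\,(4/9)^j\tau_k^2=324\,\tau_k^2 .$$

To condition on $\sigma_{b'}$, we first draw the root history and the splits at the proper ancestors of $b'$. These draws determine $\sigma_{b'}$. The terms $\Delta_b$ of these ancestors have total absolute value at most $6\sum_j(2/3)^j\tau_k=18\tau_k$. The remaining terms still have mean 0 and are uncorrelated. The conditional second moment is thus at most $(18^2+324)\tau_k^2=648\,\tau_k^2$. ∎

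## 6 Approximation Schemes

We first solve the problem with penalties up to an additive error. Both schemes then follow by short reductions.

### 6.1 Solving Instances with Penalties

In this subsection, $\alpha\in[0,1]$, the sinks and all capacities are arbitrary. We assume that $n\ge2$, since one source is trivial, and that all penalties are at most 1.

Let $\delta$ be a small power of $1/2$ with $(1+\delta)^{2\lambda+2}\le2$. The notation $O(\cdot)$ hides factors that depend on $d$ and $\lambda$, and $O_\delta(\cdot)$ also hides factors that depend on $\delta$. We aim for an error of $O(\delta n)$, so we may assume that the penalties are multiples of $\delta$.

The idea is to describe each vertex of a layout by an item. The item says approximately where the vertex is, where its parent is, and which children it has room for. The constraints say that in every region there is enough room for the edges that end there.

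**Sizes and Cells.** The set $G$ of *sizes* consists of the powers of $1+\delta$ in $[1,2n]$. Let $J=|G|=O_\delta(\log n)$. The *reach* $r(g)$ of a size $g$ is the smallest power of two that is at least $g^{1-\alpha}$. Note that $g^\alpha r(g)\le2g$.

Let $H$ be the largest reach divided by $\delta$. We choose a point of $\{0,\delta,\dots,H-\delta\}^d$ uniformly at random. For each power of two between $\delta$ and $H$, we take the grid of half-open cubes with this side length that has a corner at this point. These grids are nested. We can therefore order the sources such that the sources of every cube are consecutive.

Let $N$ be the power of two with $n\le N<2n$, and take a complete binary tree with $2N$ leaves. We skip a uniformly random number of leaves from $\{0,\dots,N-1\}$ and identify the next $n$ leaves with the sources, in order. We refer to the two random choices as the *shifts*.

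For a reach $r$, an *$r$-cell* is a grid cube $A$ of side $\delta r$. A *cell* is an $r$-cell for some reach $r$. We use the following notation for an $r$-cell $A$.

- $A^*$ is the grid cube of side $r/\delta$ that contains $A$.
- $S(A)$ is the set of sources within distance $(\lambda+1)r$ of $A$.
- If $S(A)\neq\emptyset$, then $o(A)$ is the lowest node of the tree that contains $S(A)$.

The cell $A$ is *regular* if $S(A)\ne\emptyset$ and $|o(A)|\le2|S\cap A^*|/\delta$. For regular cells $Q\subseteq A$, we have $S(Q)\subseteq S(A)$ and thus $o(Q)\subseteq o(A)$.

**Lemma 9.** *Let $r$ be a reach.*

1. *The sum of $|o(A)|$ over all regular $r$-cells is at most $2\delta^{-2d-1}n$.*
2. *If a fixed point $y$ is within distance $(\lambda+1)r$ of a source, then the $r$-cell containing $y$ is regular with probability $1-O(\delta)$.*

*Proof.* The first claim holds because a cube of side $r/\delta$ contains $\delta^{-2d}$ $r$-cells.

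For the second claim, let $A$ be the $r$-cell containing $y$. The set $S(A)$ is not empty and lies in a ball of radius $O(r)$ around $y$. With probability $1-O(\delta)$, this ball lies in $A^*$. Fix grids for which this is the case.

The $M=|S\cap A^*|$ sources of $A^*$ occupy consecutive leaves. Let $M'$ be the power of two in $[M/\delta,2M/\delta)$. If $M'\ge2N$, then $A$ is regular. Otherwise, $M'$ divides $N$. The $M$ leaves then lie in a common node of size $M'$ with probability at least $1-M/M'\ge1-\delta$, which again makes $A$ regular. ∎

**Items.** A *profile* is a vector $(m_\gamma)_{\gamma\in G}$ of nonnegative integers with sum at most $J/\delta+J$. An item of size $g$ with this profile has $\lfloor m_\gamma\delta g/(J\gamma)\rfloor$ *slots* of size $\gamma$. The total size of its slots is at most $(1+\delta)g$. There are three kinds of items.

- A *source item* consists of a source $s$ and a regular $r(1)$-cell $A$ with $s\in S(A)$, its *target*. It has layer $\lambda+1$, size 1 and no slots. Its position is that of $s$, its host is the leaf $s$, and it is exclusive.
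- A *Steiner item* has a layer $i\in\{1,\dots,\lambda\}$, a size $g\le(1+\delta)^{\lambda+1}c_i$ and a profile. It also has a regular cell $Q$, its *home*, and a regular $r(g)$-cell $A$, its target. Its position is the center of $Q$. Its host is any node contained in both $o(Q)$ and $o(A)$.
- A *sink item* has layer 0, a size $g\le(1+\delta)^{\lambda+1}c_0$ and a profile. Its home is a regular cell $Q$ that contains a sink. Its host is any node contained in $o(Q)$.

Every allowed combination of these data is an item. There are at most $2^{2J+J/\delta}$ profiles, so $|\Omega|=n^{O_\delta(1)}$ and $\Lambda=O_\delta(\log n)$. If there is no item, we return the empty layout.

The *gross cost* of a source or Steiner item of size $g$ is $g^\alpha$ times the supremum of the distances from its position to the points of its target. The gross cost of a sink item of size $g$ is $\delta g$. We round gross costs up to multiples of $\delta$. The cost of a source item for $s$ is its gross cost minus $p(s)$. For all other items, the cost is the gross cost.

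**Constraints.** There are two kinds of constraints. All coefficients that are not mentioned are 0.

- There is a *slot constraint* for each layer $i\in\{1,\dots,\lambda+1\}$, size $\gamma$ and regular $r(\gamma)$-cell $A$. It has owner $o(A)$, bound 0 and tolerance $\delta^{2d+2}|o(A)|/J$. An item with layer $i$, size $\gamma$ and target $A$ has coefficient $\gamma$. An item with layer $i-1$ whose home is contained in $A$ has coefficient $-\gamma$ times its number of slots of size $\gamma$.
- There is a *sink constraint* for each regular cell $Q$ that contains a sink. It has owner $o(Q)$, bound $|T\cap Q|$ and tolerance $\delta^2|T\cap Q|$. Each sink item whose home is contained in $Q$ has coefficient 1.

An item with a nonzero coefficient is hosted in the subtree of the owner, so this is a tree program. It can be built in polynomial time. By Lemma 9,
$$\sum_k|o_k|=O_\delta(n\log n)\qquad\text{and}\qquad\sum_{\text{slot constraints }k}\tau_k\le2(\lambda+1)\delta n.\tag{4}$$

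We first show that the program has a cheap selection that is light.

**Lemma 10.** *There is a bound $B=O_\delta(\log n)$, depending only on $n$, $\delta$, $d$ and $\lambda$, such that a cheapest feasible $B$-light selection $\sigma^*$ satisfies*
$$\mathbb E\operatorname{cost}(\sigma^*)+p(S)\le\operatorname{opt}_p(S)+O(\delta n).$$
*The expectation is over the shifts.*

*Proof.* Fix a partial layout $L$ of minimum value with all its sources in layer $\lambda+1$. Throughout the proof, loads refer to $L$.

*Sizes.* Let $g(s)=1$ for each source. For any other vertex $v$, let $g(v)$ be the smallest power of $1+\delta$ that is at least the total size of its children. Then
$$\ell(v)\le g(v)\le(1+\delta)^{\lambda+1}\ell(v).$$
In particular, $g(v)\in G$ and $\sum_vg(v)=O(n)$. Sizes do not decrease towards the root. So Observation 3 implies:

(∗) Every source in the subtree of a non-root vertex $u$ is within distance $(\lambda+1)\,r(g(u))$ of the parent of $u$.

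*Cells.* For a non-root vertex $u$, let $A_u$ be the $r(g(u))$-cell that contains its parent.

For a vertex $v$ that is not a source, sort its children by increasing size. Let $v'$ be the first child at which the accumulated load reaches $\delta\ell(v)$. We call the children before $v'$ *early*. Their total load is less than $\delta\ell(v)$. Let $Q_v=A_{v'}$, and let $Z_v$ be the set of sources in the subtrees of $v'$ and of the early children. For a source $s$, let $Z_s=\{s\}$.

We have $|Z_v|\ge\delta\ell(v)$, and every source lies in at most $\lambda+2$ of the sets $Z_v$. By (∗), $Z_v\subseteq S(Q_v)$ and $Z_v\subseteq S(A_v)$ whenever these cells are defined.

A vertex $v$ is *usable* if it is not early and those of $Q_v$ and $A_v$ that are defined are regular. By Lemma 9, the expected total load of the vertices that are not usable is $O(\delta n)$.

*Items.* Fix the shifts. For each usable vertex $v$, we define an item $\omega_v$ with the layer of $v$, size $g(v)$, home $Q_v$ and target $A_v$, as applicable. If $v$ has $n_\gamma$ children of size $\gamma$ that are not early, we set
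$$m_\gamma=\lceil n_\gamma\gamma J/(\delta g(v))\rceil .$$
This is a profile, and it provides at least $n_\gamma$ slots of size $\gamma$.

To choose the host, we draw $x_v\in Z_v$ uniformly, independently for all $v$. The host is the largest node that contains $x_v$ and has at most $|Z_v|$ leaves. It is contained in $o(Q_v)$ and $o(A_v)$, because these nodes contain $Z_v$. Let $\sigma_0$ be the selection of all items $\omega_v$.

*Total weight.* By Observation 5,
$$\sum_xW_{\sigma_0}(x)\le\sum_k|o_k|+\Lambda\sum_v|Z_v|+16\sum_k\frac{|o_k|}{\tau_k}\sum_v|a_k(\omega_v)| .$$
The first two terms are $O_\delta(n\log n)$.

All slot constraints have $|o_k|/\tau_k=O_\delta(\log n)$. The absolute values of the coefficients of $\omega_v$ in these constraints sum to at most $3g(v)$. So they contribute $O_\delta(n\log n)$ to the third term.

The sink constraint of a cell $Q$ has $\sum_va_k(\omega_v)\le|T\cap Q|$, so it contributes at most $16|o_k|/\delta^2$. By (4), there is thus a bound $W=O_\delta(n\log n)$ with $\sum_xW_{\sigma_0}(x)\le W$ for all random choices.

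*Heavy vertices.* We call a usable vertex $v$ *heavy* if $W_{\sigma_0}(x_v)>B$. Apart from the term $w_{\omega_v}$, the function $W_{\sigma_0}$ is independent of $x_v$. The term $w_{\omega_v}$ is constant on the host, which contains $x_v$ and has more than $|Z_v|/2$ leaves. Therefore,
$$|Z_v|\cdot\mathbb E\,W_{\sigma_0}(x_v)\le\mathbb E\sum_{x\in Z_v}W_{\sigma_0}(x)+2\,\mathbb E\sum_xw_{\omega_v}(x).$$
The sum of the right-hand sides over all usable $v$ is at most $(\lambda+4)W$. By Markov's inequality and $\ell(v)\le|Z_v|/\delta$, the expected total load of the heavy vertices is at most $(\lambda+4)W/(\delta B)$. This is at most $\delta n$ for
$$B=\lceil(\lambda+4)W/(\delta^2n)\rceil=O_\delta(\log n).$$

*The selection.* We delete from $L$ every vertex that is heavy or not usable, together with its subtree. In expectation, this deletes $O(\delta n)$ sources. Let $\sigma_1\subseteq\sigma_0$ consist of the items of the remaining vertices. Removing items does not increase any weight, so $\sigma_1$ is $B$-light.

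The sink constraints hold, because different sink items come from different sinks, each of which lies in the home of its item. For the slot constraints, let $u$ be a remaining non-root vertex. Its parent $v$ remains as well. Since $u$ is not early, it has its own slot of size $g(u)$ in $\omega_v$, and $Q_v\subseteq A_u$. This slot cancels the positive coefficient of $\omega_u$. Hence, $\sigma_1$ is feasible.

The position of $\omega_u$ is within distance $\sqrt d\,\delta r(g(u))$ of $u$, and its target has diameter $\sqrt d\,\delta r(g(u))$. Its gross cost is thus at most
$$g(u)^\alpha\bigl(\operatorname{len}(uv)+2\sqrt d\,\delta r(g(u))\bigr)+\delta\le(1+O(\delta))\operatorname{cost}(uv)+O(\delta g(u)).$$
The sink items cost $O(\delta n)$ in total, and $\operatorname{cost}(L)\le n$. So $\operatorname{cost}(\sigma_1)+p(S)$ exceeds the value of $L$ by at most $O(\delta n)$ plus the number of deleted sources. The lemma follows by taking expectations. ∎

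Conversely, the sampled selection can be turned into a valid layout by giving up few sources.

**Lemma 11.** *Fix the shifts, and let $\sigma$ be sampled by Theorem 8. In polynomial time, we can construct a partial layout with expected value at most $\mathbb E\operatorname{cost}(\sigma)+p(S)+O(\delta n)$.*

*Proof.* The empty selection is feasible and light, so $\mathbb E\operatorname{cost}(\sigma)\le0$. Each source has at most one item in $\sigma$. Hence, the expected gross cost of $\sigma$ is at most $n$. In particular, the expected total size of its sink items is at most $n/\delta$. We treat copies of an item as different vertices and proceed in three steps.

*Choosing parents.* Each source or Steiner item has a positive coefficient in exactly one slot constraint, and each slot is counted in at most one. For every slot constraint $k$, we assign as many of its items as possible to distinct slots counted in it. The item that provides the slot becomes the parent.

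The items of $k$ that remain unassigned have total size $a_k(\sigma)^+$, whose expectation is $O(\tau_k)$ by Theorem 8. By (4), the expected total size of all unassigned items is $O(\delta n)$.

We now have a forest on the items. The load of an item is the number of source items in its subtree. By induction over the layers, an item of size $g$ has load at most $(1+\delta)^{\lambda+1}g$. We delete all trees whose root is not a sink item. This loses $O(\delta n)$ sources in expectation.

*Choosing sinks.* We call a cell $Q$ *overfull* if its sink constraint $k$ has $a_k(\sigma)>(1+\delta)|T\cap Q|$. Let $b\subseteq o(Q)$. By Theorem 8 and Markov's inequality, $Q$ is overfull with probability at most $648\,\delta^2$, even conditioned on $\sigma_b$.

A sink item with home $Q$ is hosted by such a node $b$. The expected total size of the sink items with an overfull home is therefore at most $648\,\delta^2\cdot n/\delta=O(\delta n)$. We delete their trees.

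Consider any set $Y$ of remaining sink items. The inclusion-maximal homes of $Y$ are disjoint and not overfull. Together, they thus contain at least $|Y|/(1+\delta)$ sinks. By the fractional version of Hall's theorem, there is a fractional matching of the sink items to sinks in their homes that covers each item to the extent $1/(1+\delta)$.

We compute a maximum-weight matching, where the weight of an item is its load. As the bipartite matching polytope is integral, it covers at least a $1/(1+\delta)$ fraction of the total load. We identify the matched items with their sinks and delete the other trees. This loses at most $\delta n$ sources.

*Restoring the capacities.* A vertex in layer $i$ has load at most $(1+\delta)^{2\lambda+2}c_i$. Layer by layer, we delete sources below each overloaded vertex until its load is $c_i$. This removes an $O(\delta)$ fraction of its load, and so $O(\delta n)$ sources in total. After deleting the vertices of load 0, we have a valid layout for the remaining sources.

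We place each Steiner item at its position. Every parent lies in its home, and hence in the targets of its children. So each edge costs at most $(1+\delta)^{\lambda+1}$ times the gross cost of its lower endpoint. The value of the layout thus exceeds $\operatorname{cost}(\sigma)+p(S)$ by at most the number of deleted sources plus $O(\delta)$ times the gross cost of $\sigma$. Both terms have expectation $O(\delta n)$. ∎

With the bound $B$ of Lemma 10, the algorithm of Theorem 8 takes polynomial time. Scaling the instance and choosing $\delta$ small enough gives the following theorem.

**Theorem 12.** *Fix $d$, $\lambda$, $\alpha\in[0,1]$ and $\varepsilon>0$. Given an instance with arbitrary sinks and capacities, and penalties in $[0,P]$, we can sample in polynomial time a partial layout with expected value at most $\operatorname{opt}_p(S)+\varepsilon Pn$.*

### 6.2 Solving Instances with One Sink or Uncapacitated Sinks

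We use the prices of a known layout to define penalties. We then solve each band separately, and serve the unconnected sources as in the known layout.

**Theorem 13.** *Fix $d$, $\lambda$, $\alpha\in(0,1]$ and $\varepsilon\in(0,1]$. Consider feasible instances of FLaMECaST with one sink or with uncapacitated sinks, and with arbitrary capacities $c_1,\dots,c_\lambda$. There is a randomized polynomial-time algorithm that returns a valid layout of all sources, whose cost is at most $(1+\varepsilon)\operatorname{opt}$ with probability at least $1/2$.*

*Proof.* Sources that lie on a sink are connected for free and removed. This does not change $\operatorname{opt}$. Afterwards, all prices in all layouts are positive. With $\kappa$ as in Lemma 2, define the constants
$$\delta=\frac{\varepsilon}{32},\qquad K=4\delta^{-1/\alpha},\qquad q=\left\lceil\frac{\kappa\,(1+(\lambda+1)K)}{\delta}\right\rceil .$$

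Let $X$ be any valid layout. We set $p=K\pi_X$, so that $p(S)=K\operatorname{cost}(X)$, and draw the bands $S_j$. Since $\operatorname{opt}\le\operatorname{cost}(X)$, Lemma 2 gives
$$\mathbb E\sum_j\operatorname{opt}_p(S_j)\le\operatorname{opt}+2\delta\operatorname{cost}(X).$$

We apply Theorem 12 with accuracy $\delta/(2^qK)$ to each nonempty band, where $P$ is the largest penalty in the band. The penalties within a band differ by a factor of at most $2^q$. The additive errors thus sum to at most $\delta p(S)/K=\delta\operatorname{cost}(X)$.

Let $L$ be the union of the resulting partial layouts, and let $U$ be the set of unconnected sources. Then
$$\mathbb E\bigl[\operatorname{cost}(L)+K\pi_X(U)\bigr]\le\operatorname{opt}+3\delta\operatorname{cost}(X)\le4\operatorname{cost}(X).$$
By Lemma 1 and Jensen's inequality,
$$\mathbb E\operatorname{cost}(X[U])\le(4/K)^\alpha\operatorname{cost}(X)=\delta\operatorname{cost}(X).$$
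As the sinks are uncapacitated, the union $X'$ of $L$ and $X[U]$ is a valid layout of all sources. It satisfies
$$\mathbb E\operatorname{cost}(X')\le\operatorname{opt}+\frac\varepsilon8\operatorname{cost}(X).$$

We start with the layout that connects each source directly to a nearest sink. Each of its edges costs at most $\operatorname{opt}$, so its cost is at most $n\operatorname{opt}$. After $t=\lceil\log n\rceil+1$ improvement steps, the expected cost is at most
$$\Bigl(\frac1{1-\varepsilon/8}+n\,(\varepsilon/8)^t\Bigr)\operatorname{opt}\le(1+\varepsilon/2)\operatorname{opt}.$$
The cost is never less than $\operatorname{opt}$, so the claim follows from Markov's inequality. ∎

Taking the best of $m$ independent runs reduces the failure probability to $2^{-m}$.

### 6.3 Solving Instances with Capacitated Sinks up to Few Sources

With capacitated sinks, the union of layouts in the previous proof need not be valid. A uniform penalty avoids this step, but some sources stay unconnected.

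**Theorem 14.** *Fix $d$, $\lambda$, $\alpha\in[0,1]$ and $\varepsilon\in(0,1]$. For all feasible instances of FLaMECaST, there is a randomized polynomial-time algorithm that returns a valid layout of at least $(1-\varepsilon)n$ sources. With probability at least $1/2$, its cost is at most $(1+\varepsilon)\operatorname{opt}$, where $\operatorname{opt}$ is the optimal cost of connecting all sources.*

*Proof.* We compute a cheapest valid layout without Steiner vertices by a minimum-cost flow. Let $D$ be its cost. Shortcutting all paths of an optimal layout shows that $\operatorname{opt}\le D\le n\operatorname{opt}$. If $D=0$, we are done.

Otherwise, we try all values $V=D/2^i$ with $0\le i\le\log n$. For each of them, we apply Theorem 12 with accuracy $\varepsilon^2/8$ and the penalty $P=2V/(\varepsilon n)$ for every source. Among the results and the layout of cost $D$, we return the cheapest one that leaves at most $\varepsilon n$ sources unconnected.

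One of the values satisfies $\operatorname{opt}\le V\le2\operatorname{opt}$. For this value, the expected additive error is at most $\varepsilon\operatorname{opt}/2$. With probability at least $1/2$, the result then has value at most
$$\operatorname{opt}_p(S)+\varepsilon\operatorname{opt}\le(1+\varepsilon)\operatorname{opt}\le2V .$$
In this case, it costs at most $(1+\varepsilon)\operatorname{opt}$ and leaves at most $2V/P=\varepsilon n$ sources unconnected. ∎

## 7 Conclusion

For every fixed $\lambda\ge1$ and $\alpha\in(0,1)$, FLaMECaST with one sink has a randomized PTAS. By Theorem 4, it has no fully polynomial scheme unless P = NP, and no randomized one unless NP ⊆ BPP. The algorithm needs no restriction on the positions of the sources or on the capacities of the layers. Theorem 8 is independent of the geometric setting, and it may help with other dynamic programs that have to track logarithmically many amounts.

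Three cases remain open.

- **Capacitated sinks.** We do not obtain a PTAS that connects all sources. Making room for the last sources can require reassignments along long chains of full sinks.
- **The exponent $\alpha=0$.** Theorem 14 applies, but Theorem 13 does not, because a small part of a layout can cost as much as the whole.
- **Unbounded $\lambda$.** The number of constraints on a path of the tree program grows with the number of layers. Our running times are thus not polynomial if $\lambda$ is part of the input.
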